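# The Sharp Number of Point Sensors for Sampled-data in Space Control of Three-dimensional Parabolic Systems with High-contrast Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stabilization from point measurements of a semilinear parabolic equation in the three-dimensional unit cube. The diffusion coefficient is unknown, with values in $[1,\kappa]$, and the reaction coefficient is unknown, with values in $[-q,q]$. When $q\to\infty$ and $\ln\kappa/\ln q\to\infty$, the least number of sensors, over all placements and all control laws, is
$$(1+o(1))\Big(\frac{q\ln\kappa}{4\pi\beta}\Big)^{3/2}.$$
Here $\beta\in[0.56,1.05]$ is a worst-case constant of the Euclidean Steiner tree problem. This number is attained by a static sampled-data in space law, which sorts the readings in each cell and weights them by Steiner lengths. Below it, every placement admits a smooth linear plant with a growing solution that vanishes at all sensors. The lower bound also holds for damped wave equations.

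## I. Introduction

This paper concerns reaction–diffusion processes in a body whose conductivity is known only to lie in an interval, such as a composite with unknown microstructure. The state is measured at finitely many points.

Sampled-data in space control of uncertain parabolic systems on an interval is developed in [2]. Furtat and Gushchin [1] add disturbances, hyperbolic systems, and a function that shapes the control in each sampling cell. Their matrix inequalities contain only a *lower* bound on the diffusion coefficient. Feedback from nodal values is also studied in [3]. Pointlike measurements in the plane are treated in [4], and observers with point sensors in up to three dimensions in [5]. These works give sufficient conditions. They do not determine what the best control law could achieve, a question raised for finite-dimensional systems in [6].

For rough elliptic equations, a Poincaré inequality with point values is proved in [7]. Its constant depends in an unspecified way on the contrast, that is, on the ratio of the bounds of the coefficient. In three dimensions, the contrast dependence of local supremum bounds is found in [8] up to an arbitrarily small power. It is also known that thin, highly conducting fibers produce nonlocal effects governed by their logarithmic capacity [9].

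In contrast with [1]–[5], we find the limit of feedback, including its leading constant. For the three-dimensional cube, without convection, the contribution is as follows:

1. A static law is designed which, for large $\kappa$, ensures exponential stability under disturbances. Its sampling condition involves the length of a shortest network through the sensors.
2. For any $N$ sensors, with $\kappa$ at least a large power of $N$ and $q$ above a threshold, an unstable solution invisible to all sensors is constructed. In particular, a lower bound on diffusion no longer suffices, whatever shape function is used.
3. The two conditions are shown to coincide asymptotically when $q\to\infty$ and $\ln\kappa/\ln q\to\infty$.

Section II states the problem, and Section III introduces the control law. Sections IV and V prove the upper and lower bounds. Well-posedness is treated in Section VI, examples in Section VII, and conclusions in Section VIII.

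*Notation.* $\Omega=(0,1)^3$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. $B(x,r)$ is an open ball, $B_r=B(0,r)$, and $\mathcal H^1$ is length (Hausdorff measure). We write $A=-\operatorname{div}(a\nabla\cdot)$, with domain $D(A)=\{z\in H_0^1(\Omega):Az\in L^2\}$. Constants $c,C>0$ may change from line to line. Maximum principles, Harnack's inequality and the De Giorgi estimates are used as in [10, Ch. 8]. In particular, elements of $D(A)$ are continuous.

## II. Problem formulation

### A. Models

1) The parabolic model is
$$z_t=\operatorname{div}(a(x)\nabla z)+\phi(z,x,t)z+u+f\quad\text{in }\Omega,\qquad z|_{\partial\Omega}=0,\tag{1}$$
with $z(\cdot,0)\in H_0^1(\Omega)$ and control $u(x,t)$. The scalar functions $a,\phi,f$ are measurable and unknown, and
$$1\le a\le\kappa,\qquad|\phi|\le q,\qquad\|f(\cdot,t)\|\le\bar f.\tag{2}$$
For well-posedness, $z\mapsto\phi(z,x,t)z$ is assumed Lipschitz, uniformly in $(x,t)$. Its Lipschitz constant enters none of the stability estimates.

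2) The lower bound will also cover the hyperbolic model
$$z_{tt}+bz_t=\operatorname{div}(a(x)\nabla z)+\phi(z,x,t)z+u+f,\qquad z|_{\partial\Omega}=0,\tag{3}$$
with a constant $b\ge0$.

**Remark 1.** A cube of side $l$ with $\underline a\le a\le\overline a$ and $|\phi|\le\overline\phi$ reduces to (1), (2) with $\kappa=\overline a/\underline a$ and $q=\overline\phi\,l^2/\underline a$.

### B. Objective

Only the signals $z(p,t)$, with $p$ in a finite set $X\subset\Omega$, are measured. A *control law* is any rule that determines $u$ from these signals. It may be nonlinear, dynamic or adaptive. It is *stabilizing* if, for every plant (1), (2) with $f=0$ and every initial state, closed-loop solutions exist for all $t\ge0$ and tend to zero in $L^2$.

We seek the least cardinality $N_*(q,\kappa)$ of a set $X$ that admits a stabilizing law.

## III. Control law design

For a finite set $S\subset\Omega$, let $L(S)$ be the least length of a compact set $\Gamma\subset\overline\Omega$ such that $\Gamma\cup\partial\Omega$ is connected and contains $S$. The minimum is attained by a forest of at most $2|S|$ segments whose vertices include $S$. Indeed, continua of finite length are arcwise connected, so one can extract a forest and straighten its arcs [11], [12]. The function $L$ is monotone and subadditive. Put
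$$\beta=\sup_{S\ne\emptyset}\frac{L(S)}{|S|^{2/3}}.\tag{4}$$
Extremal problems of this kind go back to Few [13]. Section VII shows that $2^{-5/6}\le\beta\le(9/8)^{1/3}$.

Fix a *pattern* $P\subset\Omega$ of $n\ge1$ points. Given $y\in\mathbb R^P$, number the points so that $y_{p_1}\ge\dots\ge y_{p_n}$, and set
$$F(y)=\sum_{i=1}^n\frac{L(\{p_1,\dots,p_i\})-L(\{p_1,\dots,p_{i-1}\})}{L(P)}\,y_{p_i}.\tag{5}$$
Divide $\Omega$ into cubic cells $\Omega_j$ of side $\Delta$, where $1/\Delta$ is an integer. Place a scaled copy of $P$ in each cell, so that there are $N=n\Delta^{-3}$ sensors. With $y^j(t)\in\mathbb R^P$ the readings in $\Omega_j$, the control law is
$$u(x,t)=-2q\,F(y^j(t)),\qquad x\in\Omega_j.\tag{6}$$
We abbreviate it as $u=-2q\,\mathcal Fz$.

Formula (5) is the Choquet integral [14] with respect to $\nu=L/L(P)$:
$$F(y)=\int_0^\infty\nu\{y>t\}\,dt-\int_{-\infty}^0\big(1-\nu\{y>t\}\big)\,dt.$$
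Thus $F$ is monotone and positively homogeneous, and $F(y+c)=F(y)+c$ for constants $c$. Hence it is 1-Lipschitz in the maximum norm.

Subadditivity gives $1-\nu\{y>t\}\le\nu\{y\le t\}$, so both integrals lie in $[0,F(|y|)]$. The vectors $|y|$ and $y^2$ have the same weights in (5). Jensen's inequality therefore yields
$$F(y)^2\le F(|y|)^2\le F(y^2)=\frac1{L(P)}\int_0^\infty2t\,L(\{|y|>t\})\,dt.\tag{7}$$

**Remark 2.** For $n=1$, (6) is the piecewise constant law of [2]. In [1] that law is generalized by varying its profile in $x$. Here we vary the way in which the readings are combined.

## IV. Main result on stabilization of system (1)

Under (6) the closed-loop system is
$$z_t=-Az+(\phi-2q)z+2q(z-\mathcal Fz)+f.\tag{8}$$

**Theorem 1.** *Given a pattern $P$ and $\varepsilon\in(0,1)$, there is $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and*
$$0<q\le(1-\varepsilon)\frac{4\pi L(P)}{\Delta^2\ln\kappa},\tag{9}$$
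*then, for every plant satisfying (2), the functional $V=\|z\|^2+\frac{\varepsilon}{224q}\|A^{1/2}z\|^2$ obeys*
$$V(t)\le e^{-\varepsilon qt/4}V(0)+\frac{96\bar f^2}{\varepsilon^2q^2}\tag{10}$$
*along the solutions of (8).*

The proof needs three lemmas. They use the Caccioppoli inequality
$$\int|\nabla(\zeta w)|^2\le\kappa\int w^2|\nabla\zeta|^2.\tag{11}$$
It holds when $w\ge0$, $\operatorname{div}(a\nabla w)\ge0$, $\zeta$ is Lipschitz and $\zeta w\in H_0^1$, as one sees by testing with $\zeta^2w$.

The first lemma is the iteration of Bella and Schäffner [8], run with a Sobolev exponent of order $\ln\kappa$.

**Lemma 1.** *Let $\kappa\ge e$, $1\le a\le\kappa$, $v\in H^1(B_2)$ and $\operatorname{div}(a\nabla v)\ge0$. Then $\sup_{B_1}v\le C\sqrt{\ln\kappa}\,\|v\|_{H^1(B_2)}$, with an absolute constant $C$.*

*Proof.* Put $\Lambda=\ln\kappa$ and $m=2+\Lambda$. On spheres of radius between 1 and 2, the two-dimensional Sobolev inequality reads $\|\varphi\|_{L^{2m}}^2\le C\Lambda\|\varphi\|_{H^1}^2$. For $M>0$ let
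$$v_i=(v/M-1+2^{-i})_+,\qquad\rho_i=1+2^{-i},\qquad J_i=\|v_i\|^2_{H^1(B_{\rho_i})}.$$
The set $I$ of $\rho\in(\rho_{i+1},\rho_i)$ with $\|v_i\|^2_{H^1(\partial B_\rho)}\le2^{i+2}J_i$ has measure at least $2^{-i-2}$.

Apply (11) to $v_{i+1}$ with $\zeta(x)=|I\cap(|x|,\infty)|/|I|$. Using Poincaré's inequality and $v_{i+1}^2\le4^{(i+1)(m-1)}v_i^{2m}$, we get
$$J_{i+1}\le C\kappa4^i\sup_{\rho\in I}\int_{\partial B_\rho}v_{i+1}^2\le\kappa\,(C_1\Lambda8^iJ_i)^m.$$
Choose $c$ with $e^2C_1c\le1$ and $64C_1^2c\le1$. Since $\kappa\Lambda\le e^{2(m-2)}$, the bound $J_i\le c\,64^{-i}/\Lambda$ passes from $i$ to $i+1$. It holds for $i=0$ when $M^2=\Lambda\|v\|_{H^1}^2/c$. Then $J_i\to0$, so $v\le M$ in $B_1$. ∎

The next lemma produces the sharp constant. Its blow-up step follows the usual proof of Gołąb's semicontinuity theorem [12].

**Lemma 2.** *Fix $P$ and $\varepsilon>0$, and let $\kappa$ be large enough. If $1\le a\le\kappa$, $v\in H^1(\Omega)$ and $\operatorname{div}(a\nabla v)=0$, then*
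$$\Big|F(v|_P)-\int_\Omega v\Big|^2\le(1+\varepsilon)\frac{\ln\kappa}{4\pi L(P)}\|\nabla v\|^2.\tag{12}$$

*Proof.* Suppose that (12) fails for a sequence $v_k,a_k$ with $\kappa_k\to\infty$. Normalize so that $\int v_k=0$ and $\mu_k=\ln\kappa_k\,|\nabla v_k|^2dx$ has mass one. Then $v_k\to0$ in $L^2$, and $v_k|_P$ is bounded by Lemma 1. Along a subsequence, $v_k|_P\to y$ and $\mu_k\rightharpoonup\mu$ in $\Omega$, with
$$\mu(\Omega)\le1,\qquad4\pi L(P)F(y)^2\ge1+\varepsilon.\tag{13}$$

Apply Lemma 1 to $\pm v_k$ after subtracting their means over a ball. These means tend to zero. Hence, for every ball with $\overline B(x,r)\subset\Omega$ and along any subsequence,
$$x_k\to x,\quad|v_k(x_k)|\ge t\quad\Longrightarrow\quad\mu(\overline B(x,r))\ge ct^2r.\tag{14}$$

*Step 1: limit networks.* Let $\Omega'=[\delta,1-\delta]^3$ contain $P$ in its interior. Fix $p\in P$ with $t=y_p>0$. Negative values are treated by changing the sign of $v_k$.

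Let $E_k$ be the closure of the component of $\{v_k>v_k(p)-1/k\}\cap\operatorname{int}\Omega'$ that contains $p$. It meets $\partial\Omega'$ by the maximum principle. A subsequence converges in the Hausdorff metric to a continuum $E_p$ joining $p$ to $\partial\Omega'$.

By (14) and Vitali's covering lemma, $\mathcal H^1(E_p)<\infty$. Hence $E_p$ is rectifiable [12]. Let $\theta$ be the density of $\mu$ with respect to $\mathcal H^1|_{E_p}$. At $\mathcal H^1$-almost every $x\in E_p$ there is a line $\ell$ such that, as $r\to0$,
$$r^{-1}\mathcal H^1|_{E_p}(x+r\,\cdot)\rightharpoonup\mathcal H^1|_\ell,\qquad r^{-1}\mu(x+r\,\cdot)\rightharpoonup\theta(x)\mathcal H^1|_\ell.\tag{15}$$
This follows from the existence of approximate tangents and the differentiation theorem for measures [15, Ch. 2]. We claim that $\theta(x)\ge4\pi t^2$.

Fix $\eta\in(0,1/10)$. Take coordinates $(s,\xi)\in\mathbb R\times\mathbb R^2$ centered at $x$, with axis $\ell$, and put $Z=\{|s|<r,\ |\xi|<\eta r\}$. For $r$ small, and then $k$ large:

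- **(a)** $v_k<\eta t$ on the closed lateral surface of $Z$. Otherwise (14), for a ball of radius $\eta r/2$, contradicts the second limit in (15).
- **(b)** Each point of the axis of $Z$ is within $\eta r/4$ of a point where $v_k\ge(1-\eta/2)t$. This follows from the first limit in (15) and from $E_k\to E_p$.

*Step 2: most cross-sections are thick.* Put $w=(v_k-(1-\eta)t)_+$ in $Z$. Let $T$ be the set of $s$ for which $\{w(s,\cdot)>0\}$ has area at most $\kappa_k^{-1-\eta}$. We show that $|T|<4\eta r$ for large $k$.

Otherwise choose $s_1,s_2$ with $|T\cap(-r,s_1)|=|T\cap(s_2,r)|=\eta r$. Then $s_2-s_1\ge2\eta r$. There is a function $\zeta(s)$ with $\zeta(\pm r)=0$, $\zeta=1$ on $[s_1,s_2]$ and $|\zeta'|\le\mathbf 1_T/(\eta r)$. By (a), (11) and the Faber–Krahn inequality in each cross-section,
$$\int_Z|\nabla(\zeta w)|^2\le\frac{\kappa_k}{(\eta r)^2}\int_T\!\int w^2\,d\xi\,ds\le\frac{C\kappa_k^{-\eta}}{(\eta r)^2\ln\kappa_k}.$$
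Poincaré's inequality and Lemma 1 now give $w^2\le C(r,\eta)\kappa_k^{-\eta}$ on the ball of radius $\eta r/2$ centered at $((s_1+s_2)/2,0)$. For large $k$ this contradicts (b).

*Step 3: the energy.* Suppose that a function in $H_0^1(D)$, with $D$ a disc, is at least $h>0$ on a set of area $\alpha$. By symmetrization [16], its Dirichlet integral is at least $4\pi h^2/\ln(|D|/\alpha)$. Apply this to $(v_k-\eta t)_+$ in the sections $s\notin T$, and let $k\to\infty$:
$$\mu(\overline Z)\ge2r\cdot4\pi t^2\,\frac{(1-2\eta)^3}{1+\eta}.$$
Letting $r\to0$ and then $\eta\to0$ proves the claim.

Thus $\mu\ge4\pi y_p^2\,\mathcal H^1|_{E_p}$ whenever $y_p\ne0$. Consequently
$$1\ge4\pi\int\max_{p:\,x\in E_p}y_p^2\,d\mathcal H^1(x)=4\pi\int_0^\infty2t\,\mathcal H^1\Big(\bigcup_{|y_p|>t}E_p\Big)dt.$$
The last union has length at least $L(\{|y|>t\})-n\delta$, since each $E_p$ can be joined to $\partial\Omega$ by a segment of length $\delta$. Use this for $t<\max|y_p|$ and let $\delta\to0$. By (7) we obtain $4\pi L(P)F(y)^2\le1$, contrary to (13). ∎

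**Lemma 3.** *Fix $P$ and $\varepsilon>0$. For large $\kappa$, all $a$ as in (2), all $\Delta$ and all $z\in D(A)$,*
$$\|z-\mathcal Fz\|\le\Delta\Big(\frac{(1+\varepsilon)\ln\kappa}{4\pi L(P)}\Big)^{1/2}\|A^{1/2}z\|+C\Delta^2\|Az\|,$$
*with an absolute constant $C$.*

*Proof.* In $\Omega_j$ write $z=v+w$, where $w\in H_0^1(\Omega_j)$ and $\operatorname{div}(a\nabla v)=0$. Then
$$\int_{\Omega_j}|\nabla v|^2\le\int_{\Omega_j}a|\nabla z|^2,\qquad\sup|w|\le C\Delta^{1/2}\|Az\|_{L^2(\Omega_j)}.$$
The second estimate uses only $a\ge1$ [10, Theorem 8.16]. Since $F$ is 1-Lipschitz, $w$ contributes at most $2\Delta^{3/2}\sup|w|$ to $\|z-\mathcal Fz\|_{L^2(\Omega_j)}$.

By Poincaré's inequality and the rescaled Lemma 2,
$$\int_{\Omega_j}|v-\mathcal Fv|^2\le\Delta^2\Big(\frac1{\pi^2}+\frac{(1+\varepsilon/2)\ln\kappa}{4\pi L(P)}\Big)\int_{\Omega_j}|\nabla v|^2.$$
For large $\kappa$ the term $\pi^{-2}$ is absorbed. Summation over $j$ finishes the proof. ∎

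*Proof of Theorem 1.* Put $\sigma=\varepsilon/4$ and
$$\xi_0=\|z\|,\quad\xi_1=q^{-1/2}\|A^{1/2}z\|,\quad\xi_2=q^{-1}\|Az\|,\quad\xi_3=\bar f/q.$$
Lemma 3, applied with $\varepsilon/2$, and (9) give
$$\|z-\mathcal Fz\|\le(1-\sigma)\xi_1+\omega\xi_2,\qquad\omega=Cq\Delta^2.$$
By (9), $\omega\le\sigma/30$ for large $\kappa$. Multiplying (8) by $z$ and by $Az$, we find
$$\frac1{2q}\frac{d\xi_0^2}{dt}\le-\xi_1^2-\xi_0^2+2\xi_0\|z-\mathcal Fz\|+\xi_0\xi_3\le-\sigma(\xi_0^2+\xi_1^2)+2\omega\xi_0\xi_2+\xi_0\xi_3,$$
$$\frac1{2q}\frac{d\xi_1^2}{dt}\le-\xi_2^2+\xi_2(3\xi_0+2\xi_1+2\omega\xi_2+\xi_3)\le-\tfrac12\xi_2^2+14(\xi_0^2+\xi_1^2+\xi_3^2).$$
Young's inequality gives
$$2\omega\xi_0\xi_2\le\frac\sigma8\xi_0^2+\frac\sigma{112}\xi_2^2,\qquad\xi_0\xi_3\le\frac\sigma8\xi_0^2+\frac2\sigma\xi_3^2.$$
Since $V=\xi_0^2+\frac\sigma{56}\xi_1^2$, it follows that $\dot V\le-\sigma qV+6q\xi_3^2/\sigma$. Integration yields (10). ∎

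## V. Main result on the limits of feedback for systems (1) and (3)

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $N\ge2$ and*
$$\kappa\ge N^{C_\varepsilon},\qquad q\ge(1+\varepsilon)\frac{4\pi\beta N^{2/3}}{\ln\kappa}+C_\varepsilon.\tag{16}$$
*Then for every $X\subset\Omega$ with $|X|\le N$ there are scalar functions $a(x),\phi(x)\in C^\infty(\overline\Omega)$ satisfying (2), a number $\sigma>0$, and a nonzero $w\in D(A)$ such that*
$$\operatorname{div}(a\nabla w)+\phi w=\sigma w,\qquad w|_X=0.\tag{17}$$
*No control law with sensors $X$ keeps all solutions of this plant bounded, in either model (1) or (3).*

We first build a solution that changes sign across a surface. We then deform this surface, inside a conducting network, until it passes through every sensor. Changing variables in the conductivity and then returning to a scalar coefficient by homogenization is the method of isotropic transformation optics [17].

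For a bi-Lipschitz map $\Phi$ and a symmetric positive matrix field $\mathsf a$, put
$$\Phi^*\mathsf a=|\det D\Phi|\,D\Phi^{-1}(\mathsf a\circ\Phi)D\Phi^{-T}.$$
Then $v\mapsto v\circ\Phi$ carries the Dirichlet form of $\mathsf a$ to that of $\Phi^*\mathsf a$. If $-\operatorname{div}(\mathsf a\nabla v)=g$ and $\Phi$ is the identity on $\{g\ne0\}$, then $v\circ\Phi$ solves the equation with coefficient $\Phi^*\mathsf a$ and the same $g$. A bi-Lipschitz constant $R$ changes the eigenvalue bounds by a factor of at most $R^5$.

Two lemmas precede the proof.

**Lemma 4.** *Let $Q_\pm$ be open cubes with disjoint closures in $\Omega$, and let $Q=Q_+\cup Q_-$. Let $\Pi:\Omega\to B_1$ be a bi-Lipschitz bijection with $\Pi(\overline Q)\subset B_{1/2}$. Let $|X|\le N$, and let $\Gamma\subset\overline Q$ be a compact set containing $X\cap Q$, each component of which meets $\partial Q$. For $0<\rho\le c/N$ put*
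$$W=\{x\in\Omega:\operatorname{dist}(x,\Gamma\cup(\Omega\setminus Q))<\rho\}.$$
*Then there is a homeomorphism $\Psi$ of $\Omega$, equal to the identity outside $W$ and with bi-Lipschitz constant at most $\rho^{-C}$, such that $\Pi(\Psi(X))\subset\{x_1=0\}$. The constants $c,C$ depend only on $\Pi$.*

*Proof.* Call a map *tame* if its bi-Lipschitz constant is at most $\rho^{-C}$. We construct a curve and then compose three tame maps.

*A curve.* Take a cubic grid of step $d=\rho/2$, shifted so that $X$ is at distance at least $d/(2N)$ from all grid planes. The set
$$Y=\Gamma\cup\big(\Pi^{-1}(\overline B_{7/8})\setminus Q\big)$$
is connected. Call the closed grid cubes that meet $Y$ *blocks*. They lie in $W$ and are connected through common faces.

Split each block into eight equal cubes. We claim that their centers lie on one simple lattice cycle. Choose a Hamiltonian cycle on the eight centers of one block. Each face of this cube graph contains at least two edges of the cycle, and each edge lies in two faces. By Hall's theorem, the six faces can be assigned distinct cycle edges lying in them.

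Copy the cycle and the assignment to all blocks by reflection in the grid planes. For each edge of a spanning tree of the blocks, replace the two facing assigned edges by the two edges that cross the common face. Each replacement joins two different cycles, which proves the claim.

Round the corners in a fixed smooth way. The resulting curve has length $l\le Cd^{-2}$. Its neighborhood of radius $cd$ is an embedded tube inside the union of the blocks.

*First map.* In each block choose a point $p$ of the curve at distance at least $d/8$ from the faces. With $\omega$ on the boundary of the block and $0\le t\le1$, map
$$p+t(\omega-p)\mapsto p+\alpha(t)(\omega-p).$$
Here $\alpha$ is the increasing bijection of $[0,1]$, with two linear pieces, that takes $1-1/(2N)$ to a small absolute constant. The map is tame and fixes the faces. It sends all sensors in the blocks into the tube of radius $cd/2$.

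*Second map.* Take a block that meets $\Pi^{-1}(\partial B_{7/8})$. It contains an arc of the curve, of length $l_0=d/(16N)$, whose part of the tube is free of sensors. Cut the tube at the end of this arc. A parallel normal frame gives coordinates $(s,\xi)\in[0,l]\times\{|\xi|\le cd\}$, locally bi-Lipschitz with an absolute constant, in which all sensors have $s\le l-l_0$.

Let $\gamma$ be the increasing bijection of $[0,l]$, with two linear pieces, such that $\gamma(l-l_0)=l_0$. Let $\chi(\xi)$ decrease linearly in $|\xi|$ from 1 on $|\xi|\le cd/2$ to 0 at $|\xi|=cd$. The map
$$(s,\xi)\mapsto\big(s+\chi(\xi)(\gamma(s)-s),\,\xi\big)$$
fixes the boundary of the cut tube and extends by the identity to a tame map. After it, all sensors lie outside $\Pi^{-1}(\overline B_{3/4})$. This includes those outside the blocks, which have not moved.

*Third map.* Pass to $B_1$ by $\Pi$. Let $\mathcal C$ be the union of the rays from 0 through the sensors. For each pair of rays, equal or not, choose a plane containing them. There are at most $N^2$ such planes.

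For a unit vector $\mathbf n$ and a uniformly random unit vector $e$, the event $|e\cdot\mathbf n|<t$ has probability $t$. So some $e$ satisfies $|e\cdot\mathbf n|\ge1/(2N^2)$ for the unit normals of all the planes. With $x^\perp$ the projection onto $e^\perp$, this gives
$$|e\cdot(x-x')|\le2N^2|x^\perp-x'^\perp|,\qquad x,x'\in\mathcal C.$$
Hence $G(\xi)=\inf_{x\in\mathcal C}\big(e\cdot x+2N^2|\xi-x^\perp|\big)$ is positively homogeneous and $2N^2$-Lipschitz, and $G(x^\perp)=e\cdot x$ on $\mathcal C$.

Let $O_t$, $0\le t\le1$, be a shortest path of rotations with $O_0=I$ and $O_1e=e_1$. Put $T_tx=O_t(x-tG(x^\perp)e)$. These maps are positively homogeneous, with bi-Lipschitz constant at most $1+2N^2$. Let $t(r)$ increase linearly from 0 on $r\le1/2$ to 1 on $r\ge3/4$, and map
$$x\mapsto|x|\,\frac{T_{t(|x|)}x}{|T_{t(|x|)}x|}.$$
The inverse has the same form with $T_t^{-1}$, so the map is tame. It fixes $B_{1/2}$ and takes all sensors to $\{x_1=0\}$. ∎

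**Lemma 5.** *Let $\mathsf a$ be a measurable symmetric matrix field which, at almost every point, equals $I$ or has all eigenvalues in $[4,\kappa/4]$. Let $v\in H_0^1(\Omega)$ solve $-\operatorname{div}(\mathsf a\nabla v)=g$, with $|g|\le\lambda|v|$ and $v|_X=0$. Suppose that $\{v\ne0\}$ has full measure and that $g$ is supported in a compact subset of it.*

*Then there are a scalar $a\in C^\infty(\overline\Omega)$ with $1\le a\le\kappa$, a function $\psi\in C_c^\infty(\Omega)$ with $|\psi|\le\lambda+1$, and a nonzero $w\in D(A)$ with $Aw=\psi w$ and $w|_X=0$.*

*Proof.* We use the G-closure theorem of Murat–Tartar and Lurie–Cherkaev [18, Theorems 2.1.2 and 2.2.13]. A symmetric field is a G-limit of scalar coefficients with values in $\{1,\kappa\}$ provided that, for some measurable choice of volume fractions, its eigenvalues $\lambda_i$ lie between the corresponding harmonic and arithmetic means $m_-,m_+$ and satisfy
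$$\sum_i\frac1{\lambda_i-1}\le\frac1{m_--1}+\frac2{m_+-1},\qquad\sum_i\frac1{\kappa-\lambda_i}\le\frac1{\kappa-m_-}+\frac2{\kappa-m_+}.$$
Pure phases, such as $I$, are also allowed.

For equal fractions, $m_-<2$ and $m_+=(1+\kappa)/2$. If $\lambda_i\in[4,\kappa/4]$, the two left sides are at most $1$ and $4/\kappa$, so the conditions hold.

Mollification and a diagonal choice now give smooth scalar $a_k\in[1,\kappa]$ whose operators satisfy $A_k^{-1}h\rightharpoonup\mathsf A^{-1}h$ in $H_0^1$ for every $h\in L^2$. Here $\mathsf A=-\operatorname{div}(\mathsf a\nabla\cdot)$. By the De Giorgi estimates, the convergence is locally uniform and the maps $A_k^{-1}:L^2\to L^\infty$ are uniformly bounded.

The map $h\mapsto(\mathsf A^{-1}h)|_X$ takes $L^2$ onto $\mathbb R^X$ [7, Proposition 2.3]. It remains onto on the dense subspace $C_c^\infty(\{v\ne0\})$. Choose $h_p$ in that subspace with $(\mathsf A^{-1}h_p)(p')=\delta_{pp'}$ for $p,p'\in X$.

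Let $g_k\to g$ in $L^2$ be mollifications, so that $|g_k|\le(\lambda+o(1))|v|$. The matrices $((A_k^{-1}h_p)(p'))$ tend to the identity, and $(A_k^{-1}g_k)|_X\to0$. Hence there are numbers $c_{k,p}\to0$ for which
$$w_k=A_k^{-1}\tilde g_k,\qquad\tilde g_k=g_k+\sum_pc_{k,p}h_p,$$
vanishes on $X$. For large $k$ the $\tilde g_k$ are supported in one compact subset of $\{v\ne0\}$, on which $w_k\to v$ uniformly. Take $a=a_k$, $w=w_k$ and $\psi=\tilde g_k/w_k$, extended by zero. ∎

*Proof of Theorem 2.* Fix a small $\eta>0$ depending on $\varepsilon$. In this proof constants depend only on $\eta$.

*Step 1: two cubes and their networks.* Divide $\Omega$ into $k^3$ open cubes, where $k\ge5$ and $(k/(k-4))^3\le1+\eta$. Some row of $k-2$ interior cubes, parallel to $e_1$, contains at most $N/(k-2)^2$ sensors. Its three least occupied cubes contain at most $N/(k-4)^3$ sensors each. Two of them, $Q_-$ and $Q_+$ in order of increasing $x_1$, are not adjacent.

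Let $\Gamma_\pm$ be a shortest forest joining $X\cap Q_\pm$ to $\partial Q_\pm$, and put $\Gamma=\Gamma_+\cup\Gamma_-$. By (4),
$$\mathcal H^1(\Gamma_\pm)\le(1+\eta)\beta N^{2/3}k^{-3}.\tag{18}$$
Minimality separates the edges. If $x$ lies on an edge $[p,p']$ of $\Gamma_\pm$, and $x'$ lies on another edge of $\Gamma_\pm$ or on $\partial Q_\pm$, then
$$|x-x'|\ge\min(|x-p|,|x-p'|).\tag{19}$$
Indeed, one of $[p,x]$ and $[x,p']$ can be replaced by $[x,x']$ without losing connectivity.

Choose a bi-Lipschitz bijection $\Pi:\Omega\to B_1$ with $\Pi(\overline Q_\pm)\subset B(\pm e_1/4,1/16)$. For example, use a piecewise linear map in each coordinate, followed by the radial map from a cube to a ball. Only finitely many maps $\Pi$ occur for a given $k$. Put $\rho=c/N$ with $c$ small, and take $W$ and $\Psi$ from Lemma 4.

*Step 2: thin conductors.* The parameters $r\in(0,1/e)$ and $M\ge1$ will be chosen in Step 5. For each edge of length $l>22\rho$, take the coaxial cylinder
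$$Z=\{(s,\xi):10\rho<s<l-10\rho,\ |\xi|<2\rho\}.$$
By (19), these cylinders are disjoint, lie in $Q_+\cup Q_-$ and contain no sensors. Moreover, $W\cap Z=\{|\xi|<\rho\}\cap Z$.

Let $\tau(s)$ equal 1 at the ends of $Z$, equal $r$ on $[11\rho,l-11\rho]$, and be linear in between. Define $\Xi(s,\xi)=(s,\xi/\tau(s))$ for $|\xi|\le\rho\tau(s)$. Extend it linearly in $|\xi|$ to the identity at $|\xi|=2\rho$, and by the identity outside the cylinders. Then $\Xi$ is bi-Lipschitz and fixes $X$.

Put $W'=\Xi^{-1}(W)$ and $U=\Omega\setminus W'$. On $W'\cap Z$, the quadratic form of $\Xi^*I$ is
$$\tau^{-2}(v_s+\mathbf b\cdot\nabla_\xi v)^2+|\nabla_\xi v|^2,\qquad\mathbf b=\tau'\xi/\tau,\quad|\mathbf b|\le1.$$
Consequently
$$\tfrac13I\le\Xi^*I\le3r^{-2}I\quad\text{on }W'.\tag{20}$$
Define $\mathsf a_0=I$ on $U$ and $\mathsf a_0=M\,\Xi^*\Pi^*I$ on $W'$.

*Step 3: two positive solutions.* Let $B_\pm=B(\pm e_1/4,1/8)$ and $D_\pm=\Pi^{-1}(B_\pm)$. Minimizing $\int\mathsf a_0\nabla v\cdot\nabla v\big/\int_Uv^2$ over $H_0^1(D_\pm)$ gives $v_\pm>0$ with
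$$-\operatorname{div}(\mathsf a_0\nabla v_\pm)=\lambda_\pm\mathbf 1_Uv_\pm\quad\text{in }D_\pm.$$

We bound $\lambda_\pm$ with a test function. Fix $\chi\in C_c^\infty(Q_\pm)$, independently of $N$ and $\rho$, with $0\le\chi\le1$ and $\int\chi^2\ge(1-\eta)k^{-3}$. Let $\zeta_0$ increase linearly from 0 to 1 as the distance to the vertices of $\Gamma_\pm$ increases from $12\rho$ to $24\rho$. Put
$$\zeta=\min\Big\{\zeta_0,\ \frac{\ln_+\big(\operatorname{dist}(x,\Gamma_\pm)/(r\rho)\big)}{\ln(1/r)}\Big\}.$$
For small $c$, the function $\chi\zeta$ vanishes on $W'$. The set $\{\zeta<1\}$ has volume at most $CN\rho^2$, so $\int(\chi\zeta)^2\ge(1-2\eta)k^{-3}$. Integration in cylindrical coordinates around each edge gives
$$\int|\nabla\zeta|^2\le\frac{2\pi\mathcal H^1(\Gamma_\pm)}{\ln(1/r)}+CN\rho,$$
where the last term accounts for the vertices. Also $|\nabla(\chi\zeta)|^2\le(1+\eta)|\nabla\zeta|^2+C$. With (18), this yields
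$$\lambda:=\max\lambda_\pm\le\frac{(1+\eta)^2}{1-2\eta}\cdot\frac{2\pi\beta N^{2/3}}{\ln(1/r)}+C.\tag{21}$$

*Step 4: gluing.* Let $h$ be harmonic in $B_1\setminus(\overline B_+\cup\overline B_-)$, equal to $\pm1$ on $\partial B_\pm$ and to 0 on $\partial B_1$. It is odd in $x_1$, and its interior zero set is exactly $\{x_1=0\}$. By Hopf's lemma, $|\nabla h|>0$ on $\partial B_\pm$.

The function $v_\pm\circ\Pi^{-1}$ is positive and harmonic in the shell $1/16<|x\mp e_1/4|<1/8$, and it vanishes on the outer sphere. Let $j_\pm$ be the modulus of its gradient there. Scale $v_\pm$ so that $j_\pm$ and $|\nabla h|$ have equal integrals over $\partial B_\pm$. By Harnack's inequality, a radial barrier and boundary regularity, $\|j_\pm\|_{C^3}$ and $1/\min j_\pm$ are bounded by absolute constants.

Moser's construction [19] gives diffeomorphisms $\varphi_t$ of $\partial B_\pm$, $0\le t\le1$, with
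$$\varphi_0=\mathrm{id},\qquad\varphi_1^*(j_\pm\,dS)=|\nabla h|\,dS.$$
They form the flow of $\nabla\vartheta/((1-t)|\nabla h|+tj_\pm)$, where $\vartheta$ has spherical Laplacian $|\nabla h|-j_\pm$. Thus they and their inverses are Lipschitz in $(t,x)$ with absolute constants.

Apply $\varphi_t$ on the concentric spheres of the shell, with $t$ rising linearly from 0 to 1. Extend by the identity inside, and transfer the map to $D_\pm$ by $\Pi$. Pull back $v_\pm$ and $\mathsf a_0$ in $D_\pm$ by this map, and call the results $\tilde v_\pm$ and $\mathsf a_1$. Outside $D_\pm$ set $\mathsf a_1=\mathsf a_0$. Nothing changes in $Q_\pm$. Define
$$v_1=\pm(1+\tilde v_\pm)\ \text{ in }D_\pm,\qquad v_1=h\circ\Pi\ \text{ elsewhere}.$$
Values and conormal fluxes agree on $\partial D_\pm$. Therefore $v_1\in H_0^1(\Omega)$ solves
$$-\operatorname{div}(\mathsf a_1\nabla v_1)=g,\qquad g=\mathbf 1_U(\lambda_+v_+-\lambda_-v_-).$$
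On the compact set $U$ we have $|v_1|\ge1$ and $|g|\le\lambda|v_1|$. The zero set of $v_1$ is $\Pi^{-1}\{x_1=0\}$. On $W'$ we have $\mathsf a_1=M\,\Xi^*\mathsf b$, where $C^{-1}I\le\mathsf b\le CI$.

*Step 5: moving the zero set.* The map $\Phi=\Xi^{-1}\circ\Psi\circ\Xi$ is the identity on $U$. So $v=v_1\circ\Phi$ solves the same equation with $\mathsf a=\Phi^*\mathsf a_1$. It vanishes on $X$ by Lemma 4, and its zero set has measure zero.

On $U$ we have $\mathsf a=I$. On $W'$ we have $\mathsf a=M\,\Xi^*\Psi^*\mathsf b$, so (20) and Lemma 4 give
$$MN^{-C_1}I\le\mathsf a\le MN^{C_1}r^{-2}I,$$
with $C_1$ independent of $M$ and $r$. Choose $M=4N^{C_1}$ and $r^{-2}=\kappa/(16N^{2C_1})$. Then the eigenvalues on $W'$ lie in $[4,\kappa/4]$, and Lemma 5 provides $a,\psi,w$.

If $C_\varepsilon$ is large, (16) gives $\ln(1/r)\ge\frac{1-\eta}2\ln\kappa>1$. For small $\eta$ and large $C_\varepsilon$, (16) and (21) then give $\sigma:=q-\lambda-1>0$. The choice $\phi=\psi+\sigma$ satisfies (2) and (17).

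Finally, let $z$ be a closed-loop solution of (1) for this plant. Then $z+e^{\sigma t}w$ has the same readings and solves (1) with the same input. It is therefore also a closed-loop solution, and one of the two is unbounded. For (3), use $e^{\sigma't}w$, where $\sigma'>0$ solves $\sigma'^2+b\sigma'=\sigma$. ∎

**Corollary 1.** *If $q\to\infty$ and $\ln\kappa/\ln q\to\infty$, then*
$$N_*(q,\kappa)=(1+o(1))\Big(\frac{q\ln\kappa}{4\pi\beta}\Big)^{3/2}.$$

*Proof.* Put $N_0=(q\ln\kappa/(4\pi\beta))^{3/2}$ and fix $\varepsilon\in(0,1)$. Choose $P$ with $L(P)\ge(1-\varepsilon)\beta n^{2/3}$, and the least integer $1/\Delta$ satisfying (9). Theorem 1 gives $\limsup N_*/N_0\le(1-\varepsilon)^{-3}$.

Conversely, let $N=\lfloor(1-\varepsilon)^{3/2}N_0\rfloor$. Then $\ln N=o(\ln\kappa)$, and the threshold for $q$ in (16) is at most $(1-\varepsilon^2)q+C_\varepsilon$. So (16) eventually holds, and $N_*>N$. Let $\varepsilon\to0$. ∎

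**Remark 3.** Fix $\varepsilon=1/2$ and let $\kappa\to\infty$ in Theorem 2. If $q$ exceeds an absolute constant and only $a\ge1$ is known, then no finite set of point sensors admits a stabilizing law. The independence of an upper diffusion bound in [1] therefore does not extend to three dimensions.

## VI. Well-posedness of the closed-loop system

Let $z_0\in H_0^1(\Omega)$ and $T>0$. For $g\in L^2(0,T;L^2)$ put
$$z_g(t)=e^{-tA}z_0+\int_0^te^{-(t-s)A}g(s)\,ds.$$
Since $A$ is positive and self-adjoint, $z_g\in H^1(0,T;L^2)\cap L^2(0,T;D(A))$. Solutions of (8) correspond to fixed points of
$$g\mapsto\phi(z_g,\cdot,\cdot)z_g-2q\,\mathcal Fz_g+f.$$

Nash's inequality gives $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-3/4}$. Moreover, $\|\mathcal Fz-\mathcal F\tilde z\|\le\sup|z-\tilde z|$. In the norm $\|e^{-\alpha t}g\|_{L^2(0,T;L^2)}$, the map therefore has Lipschitz constant at most
$$C\int_0^\infty e^{-\alpha t}t^{-3/4}\,dt,$$
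where $C$ depends on the plant. This is less than one for large $\alpha$. Hence (8) has a unique global solution, with the regularity used in Section IV.

## VII. Examples

### A. Bounds on the constant $\beta$

Let $S$ be the part of a face-centered cubic lattice of density $n$ that lies in $\Omega$. Open balls of radius $2^{-5/6}n^{-1/3}$ around its points are disjoint. Each such ball inside $\Omega$ contains a part of any admissible network at least as long as its radius. Letting $n\to\infty$ gives $\beta\ge2^{-5/6}>0.56$.

For the upper bound we use parallel lines, as in [13]. Let $|S|=n$. Take the lines parallel to $e_1$ through a randomly shifted square lattice of step $d$. Their expected length in $\Omega$ is $d^{-2}$. Join each point of $S$ to the nearest line, stopping if $\partial\Omega$ is reached. The expected cost per point is at most $d/\sqrt6$. Thus
$$L(S)\le d^{-2}+nd/\sqrt6.$$
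The choice $d^3=2\sqrt6/n$ gives $\beta\le(9/8)^{1/3}<1.05$.

### B. One sensor in each cell

Let $P$ be the center of the cube, so that $L(P)=1/2$. Then (6) is the linear law $u=-2q\,z(\bar x_j,t)$, with $\bar x_j$ the center of $\Omega_j$. Condition (9) becomes
$$q\Delta^2\ln\kappa\le2\pi(1-\varepsilon).$$
In the regime of Corollary 1, this law therefore works with $(1+o(1))(2\beta)^{3/2}N_*$ sensors, and $(2\beta)^{3/2}\le3$. No shape function, sensor placement or dynamic controller can asymptotically save more than a factor of three over it.

## VIII. Conclusions

For the three-dimensional parabolic system (1), the least number of point sensors has been found, with its leading constant, when $q\to\infty$ and $\ln\kappa/\ln q\to\infty$. Thin conductors can hold all readings at zero, but they dissipate $4\pi/\ln\kappa$ per unit length. Asymptotically optimal sensor patterns are therefore those that are most expensive to connect, and a static law is enough to exploit them.

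The exact value of $\beta$ is not determined here. The sharp count is not claimed for contrasts bounded by a fixed power of $q$, or for systems with convection. For the hyperbolic model only the lower bound is proved.

## References

[1] I. Furtat and P. Gushchin, "Sampled-data in space control of scalar semilinear parabolic and hyperbolic systems," arXiv:2009.13874, 2020.

[2] E. Fridman and A. Blighovsky, "Robust sampled-data control of a class of semilinear parabolic systems," *Automatica*, vol. 48, 2012.

[3] A. Azouani and E. S. Titi, "Feedback control of nonlinear dissipative systems by finite determining parameters: a reaction-diffusion paradigm," *Evol. Equ. Control Theory*, vol. 3, 2014.

[4] A. Selivanov and E. Fridman, "Delayed $H_\infty$ control of 2D diffusion systems under delayed pointlike measurements," *Automatica*, vol. 109, 2019.

[5] S. S. Rodrigues and D. A. Seifu, "Dynamical observers for parabolic equations with spatial point measurements," arXiv:2212.01879, 2022.

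[6] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automat. Control*, vol. 45, 2000.

[7] H. Owhadi, L. Zhang and L. Berlyand, "Polyharmonic homogenization, rough polyharmonic splines and sparse super-localization," *ESAIM Math. Model. Numer. Anal.*, vol. 48, 2014; arXiv:1212.0812.

[8] P. Bella and M. Schäffner, "Lipschitz bounds for integral functionals with $(p,q)$-growth conditions," arXiv:2202.12999, 2022.

[9] M. Bellieud and G. Bouchitté, "Homogenization of elliptic problems in a fiber reinforced structure. Non local effects," *Ann. Scuola Norm. Sup. Pisa*, vol. 26, 1998.

[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[11] E. N. Gilbert and H. O. Pollak, "Steiner minimal trees," *SIAM J. Appl. Math.*, vol. 16, 1968.

[12] L. Ambrosio and P. Tilli, *Topics on Analysis in Metric Spaces*. Oxford University Press, 2004.

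[13] L. Few, "The shortest path and the shortest road through $n$ points," *Mathematika*, vol. 2, 1955.

[14] G. Choquet, "Theory of capacities," *Ann. Inst. Fourier*, vol. 5, 1954.

[15] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[16] G. Pólya and G. Szegő, *Isoperimetric Inequalities in Mathematical Physics*. Princeton University Press, 1951.

[17] A. Greenleaf, Y. Kurylev, M. Lassas and G. Uhlmann, "Isotropic transformation optics: approximate acoustic and quantum cloaking," *New J. Phys.*, vol. 10, 2008.

[18] G. Allaire, *Shape Optimization by the Homogenization Method*. Springer, 2002.

[19] J. Moser, "On the volume elements on a manifold," *Trans. Amer. Math. Soc.*, vol. 120, 1965.
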